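# Output-Sensitive Auction Algorithms for Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a directed graph with $n$ nodes and $m$ arcs, Bertsekas, Pallottino, and Scutellà gave auction algorithms that find a shortest path tree in $O(n\min\{m,n\log n\})$ and in $O(n^2)$ time. They asked whether the analysis behind the first bound is tight, and we show that it is. We then give a deterministic algorithm for nonnegative real lengths that stores prices implicitly, sets arcs aside provisionally, and undoes part of its work when this proves wrong. Its running time is
$$O(\min\{m\log(\omega+\log n),\ m+n\log(\ell+\Delta)\}).$$
Here $\omega$ is the mean width and $\ell$ the number of leaves of the shortest path tree, under a fixed rule for ties, and $\Delta$ is the largest out-degree. In terms of $n$ and $m$ alone this is $O(m+n\log n)$, so the gain over general shortest path methods is confined to narrow trees. There are problems that our algorithm solves in $O(n)$ time, on which Dijkstra's algorithm needs $\Omega(n\log n)$ time with every deterministic comparison-based priority queue.

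**Keywords:** shortest path, auction, graph reduction, output-sensitive algorithm

## 1. Introduction

The subject of this paper is the running time of auction algorithms for the single origin/all destinations shortest path problem. The method of Bertsekas [1] keeps a price for each node and one path out of the origin, and it lengthens or shortens this path according to the prices. It is pseudopolynomial. Pallottino and Scutellà [15] made it strongly polynomial by deleting arcs known to be useless. Bertsekas, Pallottino, and Scutellà [2] strengthened this graph reduction and proved the bound $O(n\min\{m,n\log n\})$, as well as $O(n^2)$ for two modified algorithms. The first bound rests on a count of *failed extension cycles*, whose tightness they left open. Cerulli, Festa, and Raiconi later introduced graph collapsing [3] and virtual sources [4]; the bound obtained in [4] is again $O(n^2)$.

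Outside the auction family, Dijkstra's algorithm [6] with Fibonacci heaps [9] takes $O(m+n\log n)$ time. Haeupler et al. [12] showed that with a suitable heap it orders the nodes by distance in optimal time on each graph, for the worst lengths on that graph. If the order is not required, sparse problems can be solved faster [7]. Duan, Mao, Shu, and Yin [8] obtain $O(m\sqrt{\log n}+\sqrt{mn\log n\log\log n})$, and Grishin and Zabokritskiy [11] obtain $O(n\sqrt{\log n}\,(\log\log n)^{1/4})$ for $m=O(n)$. In these algorithms, and in ours, the lengths are nonnegative real numbers that are only added and compared.

We first answer the question of [2] by an example that attains its bound. We then replace $O(n^2)$ by
$$O\big(\min\{\,m\log(\omega+\log n),\ \ m+n\log(\ell+\Delta)\,\}\big). \tag{1}$$
The mean width $\omega\le\ell$ is defined in Section 3. It is a weighted average, over a run of Dijkstra's algorithm, of the number of queued nodes whose labels are already final. Nodes whose labels will still decrease do not count, however many there are. Neither $\omega$ nor $\ell$ has to be known in advance.

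The bound (1) does not improve on [8] or [11] in the worst case. No algorithm that orders the nodes by distance, as ours does, can do so. For $m=O(n)$, however, it is smaller than their bounds whenever $\log\omega=o(\sqrt{\log n})$, and it is $O(n\log\log n)$ for polylogarithmic $\omega$. At any density it is linear when $\ell+\Delta\le 2^{O(m/n)}$. We also show that (1) cannot be obtained by supplying Dijkstra's algorithm with a better deterministic comparison-based heap. This applies in particular to the heap of [12].

The idea is to make graph reduction provisional. The algorithm ignores arcs that have been waiting for a long time, inspects them only occasionally, and retreats if one of them should have been used. A narrow tree cannot have many arcs that wait long, and this pays for the retreats.

Several ingredients have precedents. Optimistic execution with rollback is the principle of Jefferson's simulation method [13]. Favoring recent items is the principle of the heaps in [12]. Heaps of limited size appear in the spanning tree algorithm of [9], and repeated squaring of a guess of the output size appears in [5]. The number of leaves was used as a parameter for all pairs problems on acyclic graphs in [14].

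Section 2 recalls the algorithm of [2] and states the tightness result, which is proved in the Appendix. Section 3 introduces implicit prices and retreats. Sections 4 and 5 prove the two bounds in (1), and Section 6 gives the lower bounds. We report no computational experiments.

## 2. The Auction Algorithm with Graph Reduction

Arc $(i,j)$ has length $a_{ij}\ge0$, there are no parallel arcs, and every node is reachable from the origin, node 1. Thus $m\ge n-1$, and we assume $n\ge2$. The distance from 1 to $i$ is $d_i$. Logarithms are to base 2.

The algorithm of [2] keeps a *reduced graph*, a path $P$ that starts at the origin, and prices $p_i$. They satisfy the complementary slackness conditions
$$p_i\le a_{ij}+p_j\quad\text{on the arcs of the reduced graph}, \tag{2a}$$
$$p_i= a_{ij}+p_j\quad\text{on the arcs of }P. \tag{2b}$$
A node that has been the terminal node of $P$ is a *tree node*. There are also labels $u_i$, initially $0$ at the origin and $\infty$ elsewhere. We start from $P=(1)$ and zero prices.

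*Typical Iteration of the Auction Algorithm with Graph Reduction*

Denote the terminal node of $P$ by $i$.

**Step 1: (First Scan)** If $i$ has not been terminal before, delete the arcs into $i$ that are not on $P$. Then examine each remaining arc $(i,j)$. If $u_i+a_{ij}\ge u_j$, delete it. Otherwise set $u_j:=u_i+a_{ij}$ and delete any arc into $j$ from another tree node.

**Step 2: (Node Deletion)** If no arc leaves $i$, remove $i$ from $P$ and from the graph, and end the iteration.

**Step 3: (Contraction or Extension)** Let $\mu$ be the minimum of $a_{ij}+p_j$ over the remaining arcs $(i,j)$. If $p_i<\mu$, set $p_i:=\mu$ and, unless $i=1$, remove $i$ from $P$. Otherwise extend $P$ by a node attaining $\mu$.

By Props. 1 and 2 of [2], conditions (2) are preserved, each undeleted tree node is joined to the origin by a shortest path of the reduced graph, and after finitely many iterations all nodes are tree nodes. The algorithm then stops.

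A run of consecutive extensions is a *failed extension cycle* if it leads to a previously scanned node at which a contraction or a deletion follows. It is shown in [2] that there are $O(\min\{m,n\log n\})$ such cycles. Neither this estimate nor the resulting time bound can be lowered.

PROPOSITION 1. *For all $n\ge8$ and $m\ge2n$ there is an acyclic graph, with at most $n$ nodes, at most $m$ arcs, and positive integer lengths, on which the above algorithm, started from zero prices, performs $\Omega(\min\{m,n\log n\})$ failed extension cycles and $\Omega(n\min\{m,n\log n\})$ iterations.*

Eliminating failed cycles does not take us below $n^2$. A node $j$ has price zero when it is first reached, so at that moment $p_1=d_j$. Also, $p_1$ changes only when $P=(1)$. On a path with unit lengths, $P$ must therefore return to the origin between any two first scans, which takes $\Omega(n^2)$ contractions. The same is true of the two modified algorithms of [2]. A faster method has to perform whole cycles at once.

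## 3. Compound Iterations and Retreats

We describe the state by a *sequence* $\sigma=(v_1,\dots,v_t)$ of distinct nodes, with $v_1=1$. For each $s\ge2$ the sequence includes an *entering arc* $e_s=(v_r,v_s)$ with $r<s$. These arcs form a tree, and $u_i$ denotes the length of the tree path from 1 to $i$. We write $\sigma_s$ for the prefix with $s$ nodes.

The *key* of an arc $g=(v_r,j)$ is the triple
$$\kappa(g)=(u_{v_r}+a_{v_rj},\ r,\ j).$$
Keys are compared lexicographically, and "least arc" always refers to keys. Distinct arcs have distinct keys. With the convention $\kappa(e_1)=-\infty$, nonnegativity of the lengths gives
$$\kappa(g)>\kappa(e_s)\quad\text{for every arc }g\text{ leaving }v_s. \tag{3}$$

If $j\notin\sigma$ is entered by some arc from $\sigma$, then $j$ is a *border node*, and the least such arc is its *border arc*. As in [2], the reduced graph consists of the tree arcs, the border arcs, and the arcs between nodes outside $\sigma$.

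The sequence is *admissible* if each $e_s$ is a border arc of $\sigma_{s-1}$ and $\kappa(e_2)<\dots<\kappa(e_t)$. A border arc $g$ is *overdue* if $\kappa(g)<\kappa(e_t)$. With an admissible sequence we associate the tree path $P$ from 1 to $v_t$ and the prices
$$p_i=u_{v_t}-u_i\quad(i\in\sigma),\qquad p_i=0\quad(i\notin\sigma). \tag{4}$$

We use two operations.

(i) To *append* a border arc that is not overdue, we add its head to $\sigma$ and update the border arcs. This preserves admissibility. In auction terms it is a compound iteration: $P$ is contracted to the origin, all tree prices rise by a common amount, $P$ is extended to the new node, and that node is scanned.

(ii) To *retreat to* a border arc $g$, we remove, last to first, all nodes $v_s$ with $\kappa(e_s)>\kappa(g)$.

Neither $P$ nor $p$ is stored. Let the *weight* $w(i)$ be one plus the out-degree of $i$, and let $M=m+n$ be the total weight. Appending a node $i$ changes $O(w(i))$ border arcs. We record these changes, so that they can be reversed when $i$ is removed.

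Always appending the least border arc is Dijkstra's algorithm with a fixed rule for ties. By (3), no overdue arc then arises. We call the result the *canonical sequence* $\sigma^*$, and we denote its shortest path tree by $T^*$. If the distances are distinct, these are also the order of first scans and the tree produced by the algorithm of Section 2. Operation (i) alone thus gives nothing new. The gain will come from appending arcs that have not been verified to be least.

Let $\ell$ be the number of leaves of $T^*$. For $\sigma^*=(v_1,\dots,v_n)$, let $\omega_t$ be the number of arcs of $T^*$ that lead from $\{v_1,\dots,v_t\}$ to the other nodes. The *mean width* is
$$\omega=\frac1M\sum_{t=1}^n w(v_t)\,\omega_t. \tag{5}$$
The arcs counted by $\omega_t$ enter disjoint subtrees, so $\omega\le\ell$. The difference can be large: the graphs in the Appendix have $\omega\le2$, although half of their nodes are leaves. For bounded degrees, $\omega$ is within a constant factor of the average number of scans that separate a node from its parent.

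PROPOSITION 2. *Let $\sigma$ be an admissible sequence with $t$ nodes.*

*(a) For $2\le s\le t$, the sequences $\sigma_{s-1}$ and $\sigma$ have the same border arcs of key less than $\kappa(e_s)$.*

*(b) A retreat to $g$ leaves unchanged the set of border arcs of key at most $\kappa(g)$. Afterwards $g$ is not overdue.*

*(c) If $\sigma$ has no overdue arc, it is a prefix of $\sigma^*$. In particular, $\sigma=\sigma^*$ if $t=n$.*

*(d) If $\sigma_s$ is a prefix of $\sigma^*$, a retreat removes no node of $\sigma_s$.*

*(e) The prices (4) satisfy (2b). They satisfy (2a) except possibly on overdue arcs.*

PROOF. (a) Consider the passage from $\sigma_{q-1}$ to $\sigma_q$, where $q\ge s$. The only arcs that gain or lose the status of border arc are $e_q$, some arcs leaving $v_q$, and the arcs of larger key that these displace. By (3), all of them have key at least $\kappa(e_q)\ge\kappa(e_s)$.

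(b) If any node is removed, apply (a) with $v_s$ the earliest one. The entering arcs that remain have keys below $\kappa(g)$.

(c) Suppose that $e_s$ is the first entering arc that differs from the canonical one. The canonical arc is a border arc of $\sigma_{s-1}$ with smaller key. By (a) it is an overdue arc of $\sigma$. If $t=n$ there are no border arcs.

(d) If a retreat to $g$ removed $v_q$ with $q\le s$, then by (a) $g$ would be a border arc of $\sigma_{q-1}$ smaller than $e_q$. This contradicts the definition of $\sigma^*$.

(e) By (4), equality holds on all tree arcs. On a border arc $(i,j)$, condition (2a) reads $u_{v_t}\le u_i+a_{ij}$, which holds if the arc is not overdue. On the other arcs of the reduced graph both prices are zero. □

## 4. The Auction Algorithm with Provisional Graph Reduction

The algorithm has a parameter $K\ge\log M$, which is a power of two. Since $M\ge3$, we have $K\ge2$. Let $J$ be the least nonnegative integer with $K^{J+2}\ge M$. Then $K^J\le M$ and $J\le K$. We will define nested lists $A_0\subseteq\dots\subseteq A_J$ of border arcs, and refer to the index $h$ of a list as its *tier*. Roughly, $A_h$ holds the arcs scanned during the last $K^{h+2}$ units of work, and it is inspected once in every $K^h$ units.

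Let $b_s=w(v_1)+\dots+w(v_s)$, with $b_0=0$. The arcs $g$ leaving $v_s$ receive distinct integer *positions* $\operatorname{pos}(g)$ in $(b_{s-1},b_s]$.

Inspections are scheduled by a second counter, which also includes an allowance for retreats. Each node $v_s$ with $s\ge2$ is appended with a *grade* $\gamma_s\in\{0,\dots,J\}$, the tier at which its entering arc was found. The *clock* is
$$c_0=0,\qquad c_1=w(v_1),\qquad c_s=c_{s-1}+w(v_s)+2K^{\gamma_s}\quad(s\ge2). \tag{6}$$
We call $c_s-c_{s-1}$ the *span* of $v_s$. The clock belongs to the sequence, so a retreat sets it back.

For $s\ge2$, the *rank* $\rho_s$ of $v_s$ is the largest $h\le J$ such that $(c_{s-1},c_s]$ contains a multiple of $K^h$. The origin has rank $J$. Clearly $\rho_s\ge\gamma_s$, and
$$\text{consecutive nodes of rank less than }h\text{ have total span less than }K^h. \tag{7}$$

Let $t_h$ be the index of the last node of $\sigma$ that has rank at least $h$. We define
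$$A_h(\sigma)=\{\,g:\ g\text{ is a border arc of }\sigma,\ \operatorname{pos}(g)>b_{t_h}-K^{h+2}\,\}. \tag{8}$$
These lists are nested, and $A_J$ contains every border arc. At tier $h$ the algorithm treats the border arcs outside $A_h$ as deleted.

We start with $\sigma=(1)$ and iterate until $\sigma$ contains all nodes. The least arc of an empty list is *nil*.

*Typical Iteration of the Auction Algorithm with Provisional Graph Reduction*

**Step 1: (Proposal)** Set $h:=0$ and $\gamma:=0$, and let $f$ be the least arc of $A_0$.

**Step 2: (Extension)** If $f\ne$ nil and its head, appended with grade $\gamma$, would have rank at most $h$, append $f$ with grade $\gamma$ and end the iteration.

**Step 3: (Inspection)** Set $h:=h+1$, and let $g$ be the least arc of $A_h$. If $g\ne f$, retreat to $g$ and set $f:=g$, $\gamma:=h$. Go to Step 2.

The algorithm maintains the following property, which is trivial at the start and is inherited by prefixes:
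$$e_s\text{ is the least arc of }A_{\rho_s}(\sigma_{s-1})\quad\text{for all }s\ge2. \tag{9}$$

PROPOSITION 3. *Suppose that an iteration starts from an admissible sequence that satisfies (9) and has fewer than $n$ nodes.*

*(a) A retreat at tier $h$ removes only nodes of rank less than $h$.*

*(b) The iteration ends at some tier $h\le J$ by appending a node of rank exactly $h$. The new sequence is admissible and satisfies (9).*

*(c) If the new node $v_s$ has grade $\gamma\ge1$, then $b_{s-1}-\operatorname{pos}(e_s)\ge K^{\gamma+1}/2$.*

PROOF. (a) Let $g\in A_h(\sigma)$, and suppose that $\kappa(e_s)>\kappa(g)$ for some $s$ with $\rho_s\ge h$. By Prop. 2(a), $g$ is a border arc of $\sigma_{s-1}$. The threshold in (8) is no larger for $\sigma_{s-1}$ than for $\sigma$. Hence
$$g\in A_h(\sigma_{s-1})\subseteq A_{\rho_s}(\sigma_{s-1}),$$
contrary to (9). For $h=0$, this argument shows that $A_0$ contains no overdue arc.

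(b) We claim that at every execution of Step 2, $f$ is the least arc of the current $A_h$ and is not overdue. This holds after Step 1, and it is preserved when Step 3 finds $g=f$. If Step 3 retreats, then by (a) $t_h$ does not change, so the threshold in (8) does not change either. The claim now follows from Prop. 2(b).

By reachability, $A_J$ is not empty, so the test of Step 2 succeeds at tier $J$ at the latest. Let $h$ be the final tier. The new node has rank at most $h$, which settles the case $h=0$. Let $h\ge1$. If $f$ was replaced at tier $h$, the rank is at least the grade, which is $h$. Otherwise the same $f$, $\gamma$, and $\sigma$ failed the test at tier $h-1$, so again the rank is at least $h$. The claim then gives admissibility and (9).

(c) Let $\sigma'$, with $t$ nodes, be the sequence in which $e_s$ was found at tier $\gamma$. The arc $e_s$ was least in $A_\gamma(\sigma')$ and differed from the least arc of the sublist $A_{\gamma-1}(\sigma')$. It therefore did not belong to that sublist, and so
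$$\operatorname{pos}(e_s)\le b_t-K^{\gamma+1}.$$
By (a) and (7), the ensuing retreat removed weight less than $K^\gamma$. It was the last retreat of the iteration. Thus
$$b_{s-1}-\operatorname{pos}(e_s)\ge K^{\gamma+1}-K^\gamma\ge K^{\gamma+1}/2.\qquad\square$$

### *Estimate of the Running Time*

Since $\omega$ is not known, we *abandon* a run as soon as its clock exceeds $5M$, and start again with $K$ replaced by $K^2$. The first value of $K$ is the least power of two that is at least $\log M$.

PROPOSITION 4. *For nonnegative arc lengths, the auction algorithm with provisional graph reduction finds the shortest distances, the tree $T^*$, and the order $\sigma^*$ in $O(m\log(\omega+\log n))$ time.*

PROOF. We show that every run takes $O(M\log K)$ time, and that a run with $K\ge4\omega$ is not abandoned.

*Work that is undone.* Consider the end of any iteration of a run, and let $c$ be the clock at that moment. A span is at most $M+2K^J\le3M$, so $c\le8M$. Let $S$ be the total span of the origin and of all nodes appended so far, including those later removed. Let $G$ be the sum of $K^\gamma$ over the iterations so far, where $\gamma$ is the final grade of the iteration.

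An iteration of final grade $\gamma$ retreats only at tiers up to $\gamma$. By Prop. 3(a), the nodes it removes have rank less than $\gamma$. They are consecutive, so by (7) their total span is less than $K^\gamma$. Hence $S\le c+G$. On the other hand, (6) gives $S\ge2G$. It follows that
$$G\le c,\qquad S\le2c. \tag{10}$$
In particular the run is finite, and the nodes it appends and removes have total weight $O(M)$.

*Number of inspections.* By Prop. 3(b), an iteration inspects $A_h$ exactly when it appends a node of rank at least $h$. Appending such a node raises $\lfloor\text{clock}/K^h\rfloor$ by at least one. The retreats of an iteration of final grade $\gamma$ leave this quantity unchanged if $\gamma\le h$, and they lower it by at most $K^{\gamma-h}$ if $\gamma>h$. The number of inspections of $A_h$ is therefore at most
$$(c+G)/K^h\le16M/K^h. \tag{11}$$

*Data structures.* We keep an array indexed by the positions $1,\dots,M$. An entry holds the arc with that position if it is currently a border arc, and is empty otherwise. The array is cut into blocks of $K^3$ entries, the last possibly shorter. Over each block we keep a balanced binary tree whose vertices store the least arc below them. Initialization takes $O(M)$ time. Changing an entry, or finding the least arc in an interval of one block, takes $O(\log K)$ time. By (10), all updates together take $O(M\log K)$ time.

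For each $h$ we keep a stack of the indices of the nodes of rank at least $h$. Its top is $t_h$. Apart from initialization, there is one push for each inspection. The test in Step 2 takes constant time, since it only asks whether $h=J$ or a given interval contains no multiple of $K^{h+1}$.

By (7) and (8), $A_h$ consists of the entries in an interval of at most $K^{h+2}+K^h$ positions. This interval is made up of at most two partial blocks and at most $2K^{h-1}$ whole blocks. An inspection thus takes $O(\log K+K^{h-1})$ time. By (11), all inspections together take time of order
$$\sum_{h=0}^{J}\frac{M}{K^h}\big(\log K+K^{h-1}\big)\le 2M\log K+\frac{M(J+1)}{K}.$$
Since $J\le K$, the run takes $O(M\log K)$ time.

*Size of the clock.* Let $K\ge4\omega$, and consider the sequence at the end of any iteration. Put $q=t_J$. If $q>1$, then by (9) $e_q$ is the least of all border arcs of $\sigma_{q-1}$. That sequence therefore has no overdue arc, and by Prop. 2(c) $\sigma_q$ is a prefix of $\sigma^*$. The same is trivially true if $q=1$.

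An entering arc $e_s=(v_r,v_s)$ of this prefix satisfies
$$0\le b_{s-1}-\operatorname{pos}(e_s)\le w(v_r)+\dots+w(v_{s-1}).$$
When we sum over $s\le q$, the term $w(v_t)$ occurs at most $\omega_t$ times, so by (5) the sum is at most $\omega M$. Applying Prop. 3(c) to the nodes of positive grade, we obtain
$$c_q\le M+2n+\frac4K\,\omega M\le4M.$$
By (7), the nodes after $v_q$ have total span less than $K^J\le M$. The clock thus stays below $5M$, and the run is not abandoned.

Finally, $\log K$ doubles from one run to the next, and the last value of $K$ is at most $\max\{2\log M,\,16\omega^2\}$. The total time is $O(M\log(\omega+\log M))$, which is the stated bound. The output is $\sigma^*$ by Prop. 2(c). □

## 5. An Algorithm for Trees with Few Leaves

The preceding algorithm spends $O(\log K)$ time per arc and requires $K\ge\log M$. When $T^*$ has few leaves and the degrees are small, both costs can be avoided. We now act on the assumption that a node with one child will not get another, which is wrong only $\ell-1$ times.

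We use Fibonacci heaps [9]. Starting from empty heaps, they perform an insertion, a decrease of a key, or a query for the minimum in $O(1)$ amortized time. A deletion from a heap of $k$ items takes $O(\log(k+1))$ amortized time.

Let $K\ge\Delta+1$ be an integer. If $K^4>n$, we compute $\sigma^*$ directly with one Fibonacci heap, in $O(m+n\log n)=O(m+n\log K)$ time. Suppose then that $K^4\le n$, and put $D=\lfloor n/K^2\rfloor$.

A *leaf* of $\sigma$ is a node without children in its tree. Some nodes of $\sigma$ are *active*. The origin is active at the start, and each node becomes active when it is appended. A *reset* makes the leaves of $\sigma$ active and all other nodes inactive. Let $A$ be the set of border arcs that leave active nodes.

*Typical Iteration of the Algorithm for Few Leaves*

**Step 1: (Proposal)** Let $f$ be the least arc of $A$. Go to Step 2 if $f$ exists, its tail is a leaf, and Step 2 has been executed fewer than $D$ times since the last audit (or since the start). Otherwise go to Step 3.

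**Step 2: (Extension)** Append $f$. At every $K^2$-th execution of this step, follow it by a reset. End the iteration.

**Step 3: (Audit)** Let $g$ be the least of all border arcs. Retreat to $g$ and append it. If $\sigma$ now has more than $K$ leaves, abandon the run. Otherwise reset.

We begin with $K_0=\max\{\Delta+1,\ \min\{n,2^{\lceil m/n\rceil}\}\}$ and square $K$ after each abandoned run.

PROPOSITION 5. *For nonnegative arc lengths, this algorithm finds the shortest distances, the tree $T^*$, and the order $\sigma^*$ in $O(m+n\log(\ell+\Delta))$ time.*

PROOF. Between iterations, all leaves are active and $A$ contains no overdue arc. Indeed, appending the least arc of $A$ preserves this by (3), and a reset in Step 2 can only shrink $A$. After an audit, $\sigma$ is a prefix of $\sigma^*$ by Prop. 2(b) and (c), and no arc is overdue. Thus $\sigma$ is always admissible.

By Prop. 2(d), an audit removes only nodes appended in Step 2 since the previous audit, hence at most $D$ nodes. Neither Step 2 nor its reversal changes the number of leaves.

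Call an audit *branching* if, after the retreat, the tail of $g$ is not a leaf. A branching audit increases the number of leaves by one, so a run has at most $K$ of them. A prefix of $\sigma^*$ has at most $\ell$ leaves, so a run with $K\ge\ell$ is not abandoned.

Now consider an audit that is not branching. Suppose that it removes some nodes. When the earliest of them was appended in Step 2, $g$ was a border arc leaving a leaf. So $g$ belonged to $A$ and had a smaller key than the arc chosen, which is impossible. The audit therefore removes nothing. It follows that $g$ leaves a leaf of $\sigma$, that $g=f$, and that the audit was caused by $D$ executions of Step 2. Such an audit makes $D+1$ further nodes permanent, so there are at most $n/(D+1)\le K^2$ of them.

A run thus has at most $K+K^2$ audits, and it removes at most $KD\le n/K$ nodes.

We store $A$ in a Fibonacci heap whose items are the heads of the arcs. There are at most $K+K^2$ active nodes, so this heap has at most $2K^3$ items. It is rebuilt at each reset from a list of the leaves, and it is not updated during an audit. We also divide the nodes into $\lceil n/K^2\rceil$ fixed groups of size at most $K^2$. Each group has a Fibonacci heap of its border nodes, keyed by their border arcs. The costs are as follows.

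(a) Appending $i$ takes at most two deletions and $O(w(i))$ insertions and decreases of keys. For the nodes that are not subsequently removed, the total is $O(m+n\log K)$.

(b) Appending a node and later removing it takes $O(K)$ heap operations, since $w(i)\le K$. An old key is restored by a deletion and an insertion. The total is $O((n/K)\,K\log K)=O(n\log K)$.

(c) An audit finds $g$ among the minima of the groups in $O(n/K^2)$ time. The total is $O(n)$.

(d) A reset examines the arcs of at most $K$ leaves in $O(K^2)$ time. Discarding the old heap is charged to its insertions. There are $O(n/K^2+K^2)$ resets, so the total is $O(n+K^4)=O(n)$.

A run therefore takes $O(m+n\log K)$ time. Unless the first run is the direct one, we have $\log K_0\ge m/n$, so each run takes $O(n\log K)$ time, and these bounds form a geometric series. The last value of $K$ is at most $\max\{K_0,\ell^2\}$, and $n\log K_0=O(m+n\log(\Delta+1))$. This proves the time bound. The output is $\sigma^*$ by Prop. 2(c). □

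Running the algorithms of Props. 4 and 5 in alternation, until one of them finishes, gives the bound (1).

## 6. Lower Bounds and Comparison with Label Setting

A standard counting argument shows that the logarithms of $\omega$ and of $\ell+\Delta$ in (1) are needed.

PROPOSITION 6. *Let $2\le k<n$. A deterministic algorithm that orders the nodes by distance, using additions and comparisons of lengths, makes $\Omega(n\log k)$ comparisons on some problem with $m=n-1$ and $\omega,\ell,\Delta\le k$.*

PROOF. Attach to the origin $k$ disjoint paths, each with at least $q=\lfloor(n-1)/k\rfloor$ nodes. Every interleaving of these paths is the strict order of distances for some positive lengths. There are at least $(k!)^q$ interleavings, and $q\log k!=\Omega(n\log k)$. □

For problems with $m=O(n)$ and $\omega\le k$, where $\log n\le k<n$, the complexity of ordering by distance is therefore $\Theta(n\log k)$. The same holds for problems with $m=O(n)$ and $\ell,\Delta\le k$, for all $2\le k<n$.

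We next show that the effect of provisional reduction cannot be obtained by changing the heap in Dijkstra's algorithm. By a *comparison-based priority queue* we mean a data structure for insertion, decrease of a key, and deletion of the minimum, which learns about keys only by comparing two keys that it has received. It may retain keys that are no longer current.

PROPOSITION 7. *For every deterministic comparison-based priority queue and every odd $n\ge5$, there is a problem with $\ell=1$, $\omega\le1$, and $\Delta=2$ on which Dijkstra's algorithm with this queue makes $\Omega(n\log n)$ comparisons.*

PROOF. Let $n=2N+1$, and let $\pi$ be a permutation of $1,\dots,N$. Take the path
$$z_1,\dots,z_{N+1},\ y_{\pi(1)},\dots,y_{\pi(N)},$$
with origin $z_1$ and arcs of length 2. For each $i\le N$, add an arc $(z_i,y_i)$ that is one unit longer than the portion of the path between its ends. The path is the unique shortest path tree.

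Node $y_{\pi(k)}$ is inserted with a key $\alpha_k$. Just before the node is deleted, its key is decreased to $\beta_k=\alpha_k-1$. We have
$$\beta_1<\alpha_1<\beta_2<\alpha_2<\cdots.$$
Let $k<N$, and consider the moment when the queue returns $y_{\pi(k)}$ as the minimum. It then holds the key $\alpha_{k+1}$. Of the keys received so far, only $\alpha_k$ lies between $\beta_k$ and $\alpha_{k+1}$. Hence $\alpha_{k+1}$ must have been compared with $\alpha_k$ or with $\beta_k$. Otherwise we could lower it to just below $\beta_k$ without changing any comparison, and the queue would give a wrong answer on a valid sequence of operations.

List in order of time the comparisons that involve a key of $y_{\pi(k)}$. Let $q_k$ be the index in this list of the first one that also involves $\alpha_{k+1}$. If the queue makes at most $C$ comparisons for every $\pi$, then $q_1+\dots+q_{N-1}\le2C$.

From $\pi(1)$, the outcomes of the comparisons, and the numbers $q_k$, we can simulate the run and recover $\pi$. Indeed, $q_k$ identifies $\pi(k+1)$ before the simulation needs it. There are at most $2^{2C}$ possible sequences $(q_k)$, so
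$$N!\le N\cdot2^{C}\cdot2^{2C},$$
and $C=\Omega(N\log N)$. □

By Prop. 5, our algorithm solves these problems in $O(n)$ time. This is consistent with [12], where the benchmark for a graph is its worst assignment of lengths. For other lengths, the same graphs have wide shortest path trees.

## Appendix

Here we prove Prop. 1. The example uses arcs that skip a power of two nodes, a device familiar from constructions of 0–1 matrices with $n\log n$ ones that avoid a small pattern (see [10]). We begin with three consequences of complementary slackness.

LEMMA A.1. *In the algorithm of Section 2, $p_1$ never decreases, and it changes only when $P=(1)$. Moreover:*

*(a) If $i$ is the terminal node, then $p_1=d_i+p_i$.*

*(b) If $i$ is an undeleted tree node, then $p_1\le d_i+p_i$.*

*(c) Every node $j$ with $d_j<p_1$ has been scanned, and no node $j$ with $d_j>p_1$ has been scanned.*

PROOF. A price changes only by a rise at the terminal node. Part (a) follows by adding (2b) along $P$, which is a shortest path. Part (b) follows by adding (2a) along a shortest path of the reduced graph. Every node $j$ eventually becomes terminal, and its price is zero when this first happens. By (a) we then have $p_1=d_j$, and (c) follows from the monotonicity of $p_1$. □

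Let $N$ be even, let $r$ be an integer with $1\le r\le\log N-1$, and put $Q=r+2$. The graph has the nodes $z_1,\dots,z_N$ and $x_1,\dots,x_N$, with origin $z_1$. Its arcs are

- $(z_i,z_{i+1})$, of length $Q$, for $i<N$;
- $(z_i,x_i)$, of length 1, for $i\le N$;
- $g_{ik}=(x_i,x_{i+2^k})$, of length $Q2^k+k+1$, for $0\le k<r$ and $i+2^k\le N$.

The graph is acyclic and has at most $(r+2)N$ arcs. The arcs of the first two kinds form the unique shortest path tree, and
$$d_{z_i}=Q(i-1),\qquad d_{x_i}=Q(i-1)+1.$$
The nodes are therefore first scanned in the order $z_1,x_1,z_2,x_2,\dots$.

With $j=i+2^k$, the arc $g_{ik}$ offers $x_j$ the label
$$\theta_{ik}=d_{x_j}+k+1,\qquad\text{where}\quad d_{x_j}<\theta_{ik}<Qj. \tag{A.1}$$
The numbers $\theta_{ik}$ are all distinct, and for fixed $i$ they increase with $k$.

LEMMA A.2. *The arc $g_{i0}$ is deleted at the first scan of $z_{i+1}$. For $k\ge1$, the arc $g_{ik}$ is deleted at the first scan of $x_{i+2^{k-1}}$.*

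PROOF. The arcs $g_{j-2^k,\,k}$ into $x_j$ are examined in order of decreasing $k$, and $(z_j,x_j)$ is examined last. By (A.1), each of these arcs offers a smaller label than the one before. Each therefore survives its own examination and is deleted when the next one is examined. For $k\ge1$ and $j=i+2^k$, the arc that follows $g_{ik}$ has tail $x_{j-2^{k-1}}=x_{i+2^{k-1}}$. □

LEMMA A.3. *For every $i\le N/2$ and every even $k$ with $0\le k<r$, a failed extension cycle ends at $x_i$ while $p_1=\theta_{ik}$.*

PROOF. Since $i+2^{r-1}<N$, all the arcs $g_{i0},\dots,g_{i,r-1}$ exist, and all the labels they offer are less than $d_{x_N}$. At the first scan of $x_i$ these arcs survive, and their heads have price zero. The iteration is thus a contraction that makes $d_{x_i}+p_{x_i}=\theta_{i0}$.

Suppose that a contraction has made $d_{x_i}+p_{x_i}=\theta_{ik}$, with $k$ even. The price $p_1$ eventually reaches $d_{x_N}>\theta_{ik}$. By Lemma A.1(b), before this happens $x_i$ must be deleted or its price must rise, so $x_i$ becomes terminal again. On the first such occasion, $p_1=\theta_{ik}$ by Lemma A.1(a). The node is reached by an extension, because it is a leaf of the unique shortest path tree.

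By (A.1) and Lemma A.1(c), the nodes scanned by then are exactly the $z_j$ and $x_j$ with $j\le i+2^k$. By Lemma A.2, the arcs that still leave $x_i$ are exactly the $g_{ik'}$ with $k+2\le k'<r$. Their heads have not been scanned and have price zero. If $k+2<r$, a contraction makes $d_{x_i}+p_{x_i}=\theta_{i,k+2}$. Otherwise $x_i$ is deleted. In both cases the extension cycle has failed, and the lemma follows by induction on $k$. □

PROOF OF PROPOSITION 1. Lemma A.3 gives at least $rN/4$ failed extension cycles. When $p_1$ first takes the value $\theta_{ik}$, the path $P$ consists of the origin alone. Reaching $x_i$ then requires at least $i$ extensions, all made while $p_1=\theta_{ik}$. Since the numbers $\theta_{ik}$ are distinct, the number of iterations is at least
$$\frac r2\sum_{i=1}^{N/2}i\ \ge\ \frac{rN^2}{16}.$$
Given $n\ge8$ and $m\ge2n$, take
$$N=2\lfloor n/4\rfloor,\qquad r=\min\{\lfloor m/N\rfloor-2,\ \lfloor\log N\rfloor-1\}.$$
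Then $r\ge1$, the graph has at most $n$ nodes and $m$ arcs, and $rN=\Omega(\min\{m,n\log n\})$. □

## References

1. D.P. Bertsekas, "An Auction Algorithm for Shortest Paths," SIAM J. on Optimization, vol. 1, pp. 425–447, 1991.
2. D.P. Bertsekas, S. Pallottino, and M.G. Scutellà, "Polynomial Auction Algorithms for Shortest Paths," Computational Optimization and Applications, vol. 4, pp. 99–125, 1995.
3. R. Cerulli, P. Festa, and G. Raiconi, "Graph Collapsing in Shortest Path Auction Algorithms," Computational Optimization and Applications, vol. 18, pp. 199–220, 2001.
4. R. Cerulli, P. Festa, and G. Raiconi, "Shortest Path Auction Algorithm Without Contractions Using Virtual Source Concept," Computational Optimization and Applications, vol. 26, pp. 191–208, 2003.
5. T.M. Chan, "Optimal Output-Sensitive Convex Hull Algorithms in Two and Three Dimensions," Discrete and Computational Geometry, vol. 16, pp. 361–368, 1996.
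6. E.W. Dijkstra, "A Note on Two Problems in Connexion with Graphs," Numerische Mathematik, vol. 1, pp. 269–271, 1959.
7. R. Duan, J. Mao, X. Mao, X. Shu, and L. Yin, "Breaking the Sorting Barrier for Directed Single-Source Shortest Paths," Proc. STOC, 2025; arXiv:2504.17033.
8. R. Duan, X. Mao, X. Shu, and L. Yin, "A Faster Directed Single-Source Shortest Path Algorithm," Proc. ICALP, LIPIcs vol. 374, pp. 81:1–81:23, 2026.
9. M.L. Fredman and R.E. Tarjan, "Fibonacci Heaps and Their Uses in Improved Network Optimization Algorithms," J. ACM, vol. 34, pp. 596–615, 1987.
10. Z. Füredi, "The Maximum Number of Unit Distances in a Convex $n$-gon," J. Combinatorial Theory, Series A, vol. 55, pp. 316–320, 1990.
11. V. Grishin and A.L. Zabokritskiy, "Improved Bounds for Directed SSSP in Sparse and Intermediate-Density Graphs," arXiv:2611.26453, 2026.
12. B. Haeupler, R. Hladík, V. Rozhoň, R.E. Tarjan, and J. Tětek, "Universal Optimality of Dijkstra via Beyond-Worst-Case Heaps," Proc. FOCS, 2024; arXiv:2311.11793.
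13. D.R. Jefferson, "Virtual Time," ACM Trans. on Programming Languages and Systems, vol. 7, pp. 404–425, 1985.
14. A. Lingas, M. Persson, and D. Sledneu, "An Output-Sensitive Algorithm for All-Pairs Shortest Paths in Directed Acyclic Graphs," arXiv:2108.03455, 2021.
15. S. Pallottino and M.G. Scutellà, "Strongly Polynomial Algorithms for Shortest Paths," Ricerca Operativa, vol. 60, pp. 33–53, 1991.
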